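# Fed-PE: One-Shot Federated Clustering of Noisy Subspaces and General Gaussian Mixtures from O(1) Points per Device

Claude

*Autonomous unpublished manuscript*

***Abstract*—One-shot federated subspace clustering has been observed to benefit from statistical heterogeneity. Its guarantees, however, require noiseless data, small affinities, and enough points on each device to identify the local subspaces. We remove these three requirements for Gaussian clusters with arbitrary means and covariances. In our scheme, Fed-PE, each device uploads 28 unlabeled points, whatever the dimension and the number of clusters. With no separation assumption, the server learns the mixture density and the statistically optimal affinity between points. If an oracle that knows the parameters can label every cluster with 51% accuracy, the server also recovers all parameters and attains the Bayes error up to any prescribed accuracy. The number of devices and the running time are polynomial in the dimension, the signal-to-noise ratio, and the inverses of the smallest weight, the heterogeneity level and the accuracy. Without heterogeneity, the same task has superpolynomial statistical query complexity. The proof uses the infinite divisibility of the Gaussian law to turn an approximate posterior into a much more accurate one.**

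***Index Terms*—Federated clustering, subspace clustering, Gaussian mixtures, statistical heterogeneity, computational complexity**

## I. Introduction

In one-shot federated clustering, each device sends one message to a server and labels its data using the reply. Devices usually see the clusters in different proportions. Dennis, Li and Smith [2] showed that this *statistical heterogeneity* can help federated $k$-means.

Xie et al. [1] brought the idea to high-dimensional data on a union of $L$ subspaces. In their scheme, Fed-SC, a device clusters its own points and uploads one random vector from each subspace it finds. In their experiments, Fed-SC even beats centralized methods that see all the data. Their theory accounts for a smaller effect: heterogeneity improves a logarithmic factor in a sufficient condition on subspace affinity. It also assumes noiseless data, at least $d+1$ local points from each $d$-dimensional subspace present, and a geometric condition under which local clustering succeeds.

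The question behind these results is how much heterogeneity can buy. Can it make an intractable clustering problem tractable, even when no device has enough data to learn anything alone? Noisy subspace clustering is a natural test. With arbitrary covariances inside the subspaces, it is the problem of learning a general Gaussian mixture. For pooled data, that problem has superpolynomial statistical query (SQ) lower bounds [10], [11].

We show that a constant number of points per device suffices for a polynomial-time solution. Our scheme, Fed-PE, learns a *posterior embedding*: the posterior over clusters, up to a rescaling and an unknown rotation. It starts from heavily noised data, where the posterior is trivial, and lowers the noise in small steps. Each step amplifies errors, so a direct implementation would fail. We prove that an approximation with error $e$ can be improved to one with error nearly $e^5$, using only polynomials of bounded degree in the clusters' feature means. A constant number of points per device is enough to compute with such polynomials. The contributions are as follows.

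- We learn the density and the optimal affinity of a general Gaussian mixture in polynomial time from 28 points per device, with no separation condition (Theorem 1).
- Whenever the component densities are quantitatively linearly independent, we recover all parameters and match the Bayes error (Theorem 2).
- Devices may mix many clusters, and they perform no local clustering. Any inverse-polynomial level of heterogeneity is enough.

The result concerns computational complexity. The polynomial has a very large degree, and we report no experiments.

Section II reviews earlier work, and Section III states the problem. Section IV describes the scheme. Section V contains the theorems and their proofs, and Section VI concludes.

## II. Related Work

### A. Centralized Subspace Clustering and Gaussian Mixtures

Guarantees for sparse and thresholding-based subspace clustering under noise [3], [4] assume isotropic data within each subspace and bound both the affinity and the noise. For general Gaussian mixtures, the algorithms of [5]–[8] are not polynomial in $L$. For separated components with a shared unknown covariance, Buhai and Steurer [9] obtain quasi-polynomial time, which is essentially optimal for SQ algorithms even with equal weights [11].

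Polynomial dependence on $L$ is known for more rigid families. These include spherical Gaussians [12]–[14] and mixtures of regressions with standard Gaussian covariates [13], [15]. These works compress high-order moment tensors that are sums of $L$ rank-one terms. That structure is lost when the covariances are unknown and different.

### B. Federated Clustering and Learning from Batches

The schemes of [1], [2] need each device to solve its own clustering problem. Work on mixed regression allows smaller local batches. The algorithms of [16], [17] still need some batches of size about $\sqrt L$, and the polynomial-time algorithm of [18] needs size $L^{c}$ for a fixed $c>0$.

Groups of three observations identify a mixture with linearly independent components [20]. Tensor methods [19] make this efficient if one is *given* features whose cluster means are linearly independent and well conditioned. Monomials of bounded degree need not have this property. For example, $L$ may exceed their number. Contrastive learning yields suitable features if its objective can be optimized over a rich function class [21]. Our main task is to construct such features in polynomial time.

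### C. Sources of the Techniques

Repeated compression to $L$ features comes from [12], [13]. Using one noise level to initialize the next appears in [22]. Learning algorithms for low-rank sequence models also have to prevent errors from compounding [23], [24]. In particular, we take from [23] the idea of solving for a whole trajectory at once. The expansion in Lemma 4 is a discrete Duhamel series, and the final recovery step is the standard spectral method [19]. The new ingredient is the self-improvement of feature representations, together with its use in an induction over noise levels.

## III. Preliminaries and Problem Formulation

### A. Noisy Subspace Clustering

**Data model.** A point of cluster $\ell\in[L]$ is a Gaussian vector on an affine subspace of $\mathbb R^n$, plus isotropic Gaussian noise. The dimension of the subspace and the covariance within it are arbitrary. After rescaling by a known lower bound on the noise, the cluster has density
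$$G_\ell=\mathcal N(\mu_\ell,\Sigma_\ell),\qquad \Sigma_\ell\succeq I .$$
Every such Gaussian can occur. The clusters have unknown weights $w_\ell$, and the pooled density is $\rho=\sum_\ell w_\ell G_\ell$.

**Criteria of effective clustering.** Noisy clusters overlap, so we replace exact clustering by two statistical criteria.

*Optimal affinity.* The likelihood ratio between a pair from one cluster and an independent pair is
$$K(x,x')=\frac{\sum_\ell w_\ell G_\ell(x)G_\ell(x')}{\rho(x)\rho(x')}.$$
With equal weights, $K/L$ is the posterior probability that two independent points share a cluster.

*Bayes error.* The smallest possible probability of mislabeling a point is $1-\int\max_\ell w_\ell G_\ell$.

### B. Federated Network

There are $Z$ independent devices. Each draws a probability vector $\theta=(\theta_1,\theta_2,\dots)$ from a known law. We call its indices *slots*. Each slot receives an independent label with law $w$. Each point on the device independently picks a slot according to $\theta$ and is drawn from that slot's cluster. Slots and labels are never observed.

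The *heterogeneity level* is the probability that 28 points pick the same slot:
$$\lambda=\mathbb E\sum_i\theta_i^{28}.$$

**Example 1.** With $L'$ equally likely slots, a device holds at most $L'$ clusters, and $\lambda=(L')^{-27}$. The case $L'=1$ is that of batches from a single cluster.

**Example 2.** Cluster proportions with law $\mathrm{Dirichlet}(aw)$ arise from stick-breaking proportions $\theta$ [25]. Here $\lambda=\prod_{i=1}^{27}i/(a+i)\ge(1+a)^{-27}$.

**Research problem.** The server knows $L$, the law of $\theta$, and an integer $R$ such that, for all $\ell$,
$$n,\ \ 1/w_\ell,\ \ 1/\lambda,\ \ \|\mu_\ell\|^2\ \le R,\qquad I\preceq\Sigma_\ell\preceq RI. \tag{1}$$
In particular, $L\le R$. We seek accuracy $1/R$ using $R^{O(1)}$ devices and operations. Increasing $R$ gives any smaller error, so we assume that $R$ exceeds a sufficiently large absolute constant. We count operations on real numbers and allow elementary functions, Gaussian sampling and eigendecompositions.

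**Notation.** We write $\|\cdot\|_1$ for the total variation norm of a signed measure, which is the $L^1$ norm of its density. For a polynomial, $\|\cdot\|$ is the Euclidean norm of its coefficients. The standard Gaussian density is $\varphi$, and $\alpha,\beta$ are multi-indices.

## IV. Federated Posterior Embedding

### A. Federated Scheme

The parameters are
$$k=140,\qquad \eta=R^{-C_0},\qquad T=R/\eta,\qquad \zeta=R^{-C_1},$$
where $C_0$ and then $C_1$ are sufficiently large absolute integers.

The Ornstein–Uhlenbeck operator $U_t$ maps the law of $x$ to the law of $e^{-t}x+\sqrt{1-e^{-2t}}\,g$, where $g\sim\varphi$ is independent of $x$. It extends linearly to signed measures. Thus $G_\ell^t=U_tG_\ell$ has mean $e^{-t}\mu_\ell$ and covariance $I+e^{-2t}(\Sigma_\ell-I)$.

*Level* $s\in\{0,\dots,T\}$ refers to time $t_s=(T-s)\eta$. Level $0$ is almost pure noise, and level $T$ is the data. Write $G_{\ell,s}=G_\ell^{t_s}$, with mean $\mu_{\ell,s}$ and covariance $\Sigma_{\ell,s}$, and put
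$$\rho_s=\sum_\ell w_\ell G_{\ell,s},\qquad b_{\ell,s}=\frac{G_{\ell,s}}{\rho_s},\qquad y_s=\big(\sqrt{w_\ell}\,b_{\ell,s}\big)_{\ell\in[L]}.$$
The posterior probability of cluster $\ell$ is $w_\ell b_{\ell,s}$. Hence $b_{\ell,s}\le R$ and $\|y_s\|^2\le R$. Also $K(x,x')=\langle y_T(x),y_T(x')\rangle$.

At stage $S$, the server builds a randomized map $v_S:\mathbb R^n\to\mathbb R^L$ that approximates a rotation of $y_S$.

> **Algorithm 1: Fed-PE**
>
> *Phase 1: upload.* Each device sends 28 of its points. The server splits the devices into $T+1$ equal groups.
>
> *Phase 2: central embedding.* Set $v_0\equiv(1,0,\dots,0)$. For $S=1,\dots,T$:
> 1. Form the features (2) from $v_{S-1}$.
> 2. Compute the matrix $\hat A$ of Section IV-B from group $S$.
> 3. Let $v_S$ and $\hat\rho_S$ be the outputs of Algorithm 2 with this matrix.
>
> *Phase 3: local update.* Estimate the parameters from $v_T$ and the last group, as in Section IV-E, and broadcast them.

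### B. Aggregating the Uploads

At stage $S$, the features of an uploaded point $x$ are
$$\psi(x)=\big(v_{S-1}(\tilde x),\ (x^\alpha)_{1\le|\alpha|\le k}\big), \tag{2}$$
where $\tilde x$ is $x$ noised to level $S-1$. Every evaluation uses fresh randomness. Let $m_\ell=\mathbb E_{x\sim G_\ell}\psi(x)$. For a polynomial $q$, define
$$\Lambda(q)=\sum_\ell w_\ell\, q(m_\ell),\qquad Aq=\big(\sqrt{w_\ell}\,q(m_\ell)\big)_{\ell\in[L]}.$$
We regard $A$ as a matrix acting on polynomials of degree at most 14.

The server does not know the individual $m_\ell$, but it can estimate $\Lambda$. For $j\le28$ points of one device and any coordinates $a_1,\dots,a_j$,
$$\mathbb E\prod_{i=1}^j\psi_{a_i}(x_i)=\sum_{\mathcal P}\pi(\mathcal P)\prod_{D\in\mathcal P}\Lambda\Big(\prod_{i\in D}m_{a_i}\Big). \tag{3}$$
Here $m_{a}$ denotes the $a$-th variable of a polynomial, $\mathcal P$ ranges over the partitions of $[j]$, and $\pi(\mathcal P)$ is the known probability that the slots induce $\mathcal P$.

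The server replaces the left side by an empirical average. It then solves for the one-block term, in order of increasing $j$. This gives a symmetric estimate of $\Gamma=A^{T}A$, whose entries are values of $\Lambda$ on monomials of degree at most 28. Let $\tilde\Gamma$ be a nearest positive semidefinite matrix of rank at most $L$ to this estimate, in Frobenius norm. The server factors $\tilde\Gamma=\hat A^T\hat A$, where $\hat A$ has $L$ rows.

### C. Equations Along a Noise Path

Given $x_S$, generate a *path* using independent $g_s\sim\varphi$:
$$x_s=e^{-\eta}x_{s+1}+\sqrt{1-e^{-2\eta}}\,g_s,\qquad s=S-1,\dots,0. \tag{4}$$
Define the scaled derivatives $J_{\ell,s}^\alpha=\eta^{|\alpha|/2}\partial^\alpha G_{\ell,s}$ for $|\alpha|\le2k$. The numbers $Y_s^\alpha=J_{\ell,s}^\alpha(x_s)$ approximately solve the linear system
$$Y_0^0-\varphi(x_0)=0, \tag{5a}$$
$$\sum_{j=1}^n(\Sigma_{\ell,s})_{ij}Y_s^{\alpha+e_j}+\sqrt\eta\,(x_s-\mu_{\ell,s})_iY_s^\alpha+\eta\,\alpha_iY_s^{\alpha-e_i}=0, \tag{5b}$$
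$$Y_{s+1}^0-\sum_{|\alpha|\le 2k}\gamma_{s,\alpha}Y_s^\alpha=0. \tag{5c}$$

Equation (5b) is imposed for all $i\in[n]$ and $|\alpha|<2k$. It comes from differentiating the Gaussian identity $\Sigma\nabla G+(x-\mu)G=0$.

To define $\gamma_{s,\alpha}$, take the Taylor polynomial of degree $k-1$ of $G_\ell^t(x)$ in $(t,x)$ about $(t_s,x_s)$, and evaluate it at $(t_{s+1},x_{s+1})$. Eliminate time derivatives using
$$\partial_tG=\operatorname{tr}\nabla^2G+\langle x,\nabla G\rangle+nG.$$
The result is $\sum_\alpha\gamma_{s,\alpha}J_{\ell,s}^\alpha(x_s)$, with known coefficients that do not depend on $\ell$.

We say that (5a) has *index* $0$ and that (5b) and (5c) have index $s$. The system up to *horizon* $h$ consists of the equations that involve only $Y_0,\dots,Y_h$.

### D. Embedding a Point

The server solves (5) for all clusters at once. It seeks solutions of the form $Y_s^\alpha=c_s\,p_s^\alpha(m_\ell)$, where $c_s>0$ is a scale and $p_s^\alpha$ is a polynomial of degree at most 12.

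The entries of $\mu_{\ell,s}$ and $\Sigma_{\ell,s}$ are known polynomials of degree at most two in $m_\ell$. Hence the left side of an equation of index $s$, divided by $c_s$, equals $q(m_\ell)$ for a *residual polynomial* $q$ of degree at most 14. This polynomial is a known affine function of $p=(p_s^\alpha)$.

> **Algorithm 2: Embedding a point $x$ at stage $S$**
>
> 1. Generate the path (4) from $x_S=x$, and set $c_0=\varphi(x_0)$.
> 2. For $h=0,\dots,S$, minimize over $p$ the quantity
> $$\sum_q\|\hat Aq\|^2+\zeta\|p\|^2, \tag{6}$$
> where $q$ ranges over the residual polynomials up to horizon $h$. Set $u_h=c_h\hat Ap_h^0$ and $c_{h+1}=\langle\hat A1,u_h\rangle$, where $1$ is the constant polynomial. If $c_{h+1}\le0$, return zeros.
> 3. Return $\hat\rho_S(x)=c_{S+1}$. Return as $v_S(x)$ the projection of $u_S/c_{S+1}$ onto the ball of radius $\sqrt R$.

Problem (6) is a ridge regression of polynomial size. Algorithm 2 uses only the stored matrix $\hat A$ and never calls $v_{S-1}$. Its cost therefore does not multiply from stage to stage.

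### E. Parameter Recovery and Local Update

Use the features $\psi(x)=(v_T(x),x,xx^T)$, and let $m_\ell$ now denote their means. Let $r_\ell=\mathbb E_{G_\ell}v_T(x)$ be the first block of $m_\ell$. Put $M=\sum_\ell w_\ell r_\ell r_\ell^T$. For a linear function $f$, put
$$M_f=M^{-1/2}\Big(\sum_\ell w_\ell f(m_\ell)\,r_\ell r_\ell^T\Big)M^{-1/2}.$$
If the $r_\ell$ are linearly independent, the vectors $o_\ell=\sqrt{w_\ell}M^{-1/2}r_\ell$ are orthonormal, and
$$M_f=\sum_\ell f(m_\ell)\,o_\ell o_\ell^T,\qquad w_\ell=\Big\langle o_\ell,\ M^{-1/2}\sum_jw_jr_j\Big\rangle^2. \tag{7}$$

The server estimates these moments through (3). It finds the $o_\ell$, up to sign, by diagonalizing $M_f$ for $f(m_\ell)=\langle g,r_\ell\rangle$, where $g$ is a standard Gaussian vector in $\mathbb R^L$. Taking $f$ to be a coordinate in (7) then gives all means and second moments. Each device labels a point $x$ by $\arg\max_\ell\hat w_\ell\hat G_\ell(x)$.

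**Remark 1.** A device uploads $28n$ numbers and receives $O(Ln^2)$. Unlike the uploads in Fed-SC, these are data points, and we make no privacy claim.

## V. Theoretical Guarantees

### A. Definitions

**Definition 1 (Distinguishability).** *The distinguishability of the clusters is*
$$\Delta=\min_{\|a\|=1}\Big\|\sum_\ell a_\ell G_\ell\Big\|_1 .$$

**Example 3.** Suppose some classifier labels every cluster correctly with probability at least $(1+\Delta_0)/2$. Let $Q_{\ell j}$ be the probability that it assigns label $j$ to a point of cluster $\ell$. Then
$$\Big\|\sum_\ell a_\ell G_\ell\Big\|_1\ge\sum_j\Big|\sum_\ell a_\ell Q_{\ell j}\Big|\ge\sum_\ell|a_\ell|(2Q_{\ell\ell}-1),$$
so $\Delta\ge\Delta_0$.

**Definition 2 (Accurate embedding).** *A randomized map $v$ is accurate at level $s$ if $\|v\|\le\sqrt R$ and, for some orthogonal matrix $O$,*
$$\mathbb E_{x\sim\rho_s}\|v(x)-Oy_s(x)\|^2\le\eta^{28}.$$

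**Definition 3 (Polynomial family).** *Signed measures $F_1,\dots,F_L$ form a polynomial family of degree $D$ and size $B$ if*
$$F_\ell=\sum_{|\beta|\le D}m_\ell^\beta f_\beta,\qquad\sum_\beta\|f_\beta\|_1\le B,$$
*for signed measures $f_\beta$ that do not depend on $\ell$.*

Under convolution, degrees add and sizes multiply. Applying a fixed bounded linear operator preserves the degree. The $f_\beta$ appear only in the analysis and need not be computable.

**Definition 4 (Typical path).** *A path is typical if $\|x_s\|\le R^2$ and $\|x_{s+1}-x_s\|\le R^2\sqrt\eta$ for all $s$.*

### B. Main Theorems

**Theorem 1 (No separation).** *Assume (1). With $R^{O(1)}$ devices and $R^{O(1)}$ operations, Phases 1 and 2 produce maps $\hat\rho_T$ and $v_T$, each computable in $R^{O(1)}$ operations. With probability at least $1-1/(2R)$ over their construction,*
$$\Pr_{x\sim\rho}\Big[\Big|\frac{\hat\rho_T(x)}{\rho(x)}-1\Big|>\frac1R\Big]\le\frac1R,$$
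*and, for every random pair $(x,x')$ whose two marginals are $\rho$,*
$$\mathbb E\,\big|\langle v_T(x),v_T(x')\rangle-K(x,x')\big|\le\frac1R .$$

Theorem 1 allows the clusters to overlap arbitrarily. The next theorem identifies the individual clusters.

**Theorem 2 (Bayes-optimal clustering).** *Assume (1) and $\Delta\ge1/R$. With $R^{O(1)}$ devices and operations, and with probability at least $1-1/R$, Fed-PE outputs weights $\hat w_\ell$ and Gaussians $\hat G_\ell$ that satisfy, after a relabeling,*
$$\sum_\ell\|\hat w_\ell\hat G_\ell-w_\ell G_\ell\|_1\le 1/R. \tag{8}$$
*The probability that it mislabels a fresh point exceeds the Bayes error by at most $1/R$.*

For comparison with affinity conditions, let $\operatorname{aff}^2(\mathcal S_\ell,\mathcal S_j)=\sum_i\cos^2\phi_i$, where the $\phi_i$ are the principal angles between the two subspaces.

**Corollary 1.** *If $\int\sqrt{G_\ell G_j}\le1/(4L)$ for all $\ell\ne j$, then $\Delta\ge1/2$. In particular, let the clusters before rescaling be $\mathcal N(0,P_\ell+\sigma^2I)$, where $P_\ell$ projects onto a $d$-dimensional subspace $\mathcal S_\ell$. Then $\Delta\ge 1/2$ whenever*
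$$\max_{\ell\ne j}\operatorname{aff}^2(\mathcal S_\ell,\mathcal S_j)\le d-\frac{2\log(4L)}{\log\big(1+1/(4\sigma^2+4\sigma^4)\big)} .$$

For constant $\sigma$, the squared affinity may thus be within $O(\log L)$ of its maximum $d$. The exact-clustering condition of [1, Corollary 2] requires $O(d/\log^2L)$, without noise.

**Remark 2 (The role of heterogeneity).** In a homogeneous network, all points are independent draws from $\rho$. Consider the hard instances of [10] with $L=\lceil\log n\rceil$ nearly disjoint components. Their weights are Gauss–Hermite weights, which are at least $e^{-O(L)}$, and their means and condition numbers are bounded by a polynomial in $L$. After rescaling, they meet every hypothesis of Theorem 2 with $R=n^{O(1)}$, except the one on $\lambda$. By [10], learning them from $\rho$ has SQ complexity $n^{\Omega(L)}=n^{\Omega(\log n)}$. Fed-PE also uses only averages, but of functions of several points from one device.

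### C. Proof of Main Theorems

The proof is an induction over stages, in three steps.

1) Lemmas 1 and 2 give Gaussian estimates and the accuracy of $\hat A$.
2) Lemmas 3–5 show that if $v_{S-1}$ has error $\eta^{14}$, then (5) has a polynomial solution with error about $\eta^{62}$.
3) Lemmas 6 and 7 show that Algorithm 2 loses less than this gain, so $v_S$ again has error at most $\eta^{14}$.

Throughout, $C$ denotes an absolute constant that may change from line to line. It may depend on $k=140$, but **never on $C_0$ or $C_1$**. Thus $R^C\sqrt\eta$ is small once $C_0$ is large. The exponent in $\operatorname{poly}(R)$ may depend on $C_0$.

**Lemma 1.** *The following estimates hold.*

*(i) For $t\ge0$ and $j+|\alpha|\le3k$,*
$$|\partial_t^j\partial^\alpha G_\ell^t(x)|\le(R+\|x\|)^CG_\ell^t(x),\qquad\Big|\log\frac{G_\ell^t(x)}{\varphi(x)}\Big|\le(R+\|x\|)^Ce^{-t}.$$

*(ii) For $t\ge\eta$, $|\alpha|\le2k$ and any finite signed measure $f$, we have $\eta^{|\alpha|/2}\|\partial^\alpha U_tf\|_1\le C\|f\|_1$.*

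*(iii) If $x_S\sim\rho_S$, the path is typical with probability at least $1-\eta^{70}$. On a typical path, $|\gamma_{s,\alpha}|\le R^C$ and $G_{\ell,s+1}(x_{s+1})/G_{\ell,s}(x_s)\in[1/2,2]$. Moreover, the numbers $J_{\ell,s}^\alpha(x_s)$ satisfy (5b) exactly, and satisfy the other equations of index $s$ up to $R^C\eta^{70}G_{\ell,s}(x_s)$.*

*Proof.* (i) The inverse covariance of $G_\ell^t$ has norm at most one. The time derivatives of its mean and covariance, of orders $1$ to $3k$, have norm at most $CRe^{-t}$. So every derivative of $\log G_\ell^t(x)$ of order $1$ to $3k$ is at most $(R+\|x\|)^C$ in absolute value, and the bound for $\partial_t\log G_\ell^t$ has an extra factor $e^{-t}$. The chain rule gives the first estimate. Integrating from $t$ to $\infty$ gives the second.

(ii) The operator $U_t$ is a dilation followed by convolution with a Gaussian of variance $1-e^{-2t}\ge\eta$. Put the derivatives on that Gaussian.

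(iii) A standard Gaussian vector in $\mathbb R^n$ has norm above $R$ with probability at most $e^{-R}$. By (1) and (4), the path is atypical with probability at most $2(T+1)e^{-R}\le\eta^{70}$.

On a typical path, (i) shows that $\log G_\ell^t(x)$ varies by at most $R^C\sqrt\eta\le\log2$ along the segment from $(t_s,x_s)$ to $(t_{s+1},x_{s+1})$. Hence the Taylor remainder in (5c) is at most $R^C\eta^{k/2}G_{\ell,s}(x_s)$.

The Taylor term $\partial_t^j\partial^\alpha G$ has a coefficient of size at most $R^C\eta^{j+|\alpha|/2}$, and it expands into space derivatives of order at most $2j+|\alpha|$. This gives $|\gamma_{s,\alpha}|\le R^C$. The claim for (5a) follows from (i), since $t_0=R$. ∎

**Lemma 2.** *Let $\psi$ have at most $R^C$ coordinates and satisfy $\mathbb E_{G_\ell}\|\psi\|^2\le R^C$ for all $\ell$. Given $\xi\in(0,1)$, the procedure of Section IV-B needs $(R/\xi)^C$ devices to achieve the following with probability at least $1-\xi$. It estimates $\Lambda$ within $\xi$ on all monomials of degree at most 28, and $\|\hat A-OA\|\le\xi$ for some orthogonal $O$.*

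*Proof.* Given the labels, the factors on the left of (3) are independent. Their product therefore has second moment at most $R^C$. There are at most $R^C$ such products, so Chebyshev's inequality estimates all their means within $\xi'$ from $R^C/(\xi\xi'^2)$ devices.

The one-block coefficient in (3) is at least $\lambda\ge1/R$. The recursion has 28 levels, and all the moments involved are at most $R^C$. For $\xi'\le R^{-C}$, the errors in $\Lambda$ are therefore at most $R^C\xi'$. Since $\Gamma$ is positive semidefinite of rank at most $L$, we also get $\|\tilde\Gamma-\Gamma\|_F\le R^C\xi'$.

The Powers–Størmer inequality [26] states that $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_{\rm tr}$ for positive semidefinite $X$ and $Y$. Hence
$$\begin{aligned}\min_O\|\hat A-OA\|_F^2&=\operatorname{tr}\tilde\Gamma+\operatorname{tr}\Gamma-2\|\tilde\Gamma^{1/2}\Gamma^{1/2}\|_{\rm tr}\\&\le\|\tilde\Gamma^{1/2}-\Gamma^{1/2}\|_F^2\le\sqrt{2L}\,\|\tilde\Gamma-\Gamma\|_F .\end{aligned}$$
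Take $\xi'=\xi^2R^{-C}$. ∎

In Lemmas 3–5, fix $S\ge1$ and assume that $v_{S-1}$ is accurate at level $S-1$. The vectors $m_\ell$ are the means of the features (2).

**Lemma 3.** *There is a polynomial family $\tilde G_\ell$ of degree one and size $\operatorname{poly}(R)$ with $\|\tilde G_\ell-G_{\ell,S-1}\|_1\le\sqrt{2R}\,\eta^{14}$.*

*Proof.* Omit the subscript $S-1$, and take expectations under $\rho_{S-1}$. The minimizer of
$$\mathbb E\,(b_\ell-\langle a,v\rangle)^2+\eta^{28}\|a\|^2$$
is $a_\ell=(\mathbb Evv^T+\eta^{28}I)^{-1}\mathbb E[b_\ell v]$. The vector $\mathbb E[b_\ell v]$ is the first block of $m_\ell$. The choice $a=Oe_\ell/\sqrt{w_\ell}$ shows that the minimum is at most $2R\eta^{28}$.

Let $\bar v(x)$ be the average of $v(x)$ over its internal randomness, and put $\tilde G_\ell(x)=\rho(x)\langle a_\ell,\bar v(x)\rangle$. Cauchy–Schwarz gives the error bound. The family is linear in $m_\ell$, with size at most $L\sqrt R\,\eta^{-28}$. ∎

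The next lemma is the main step. It improves the approximation without any new features.

**Lemma 4 (Self-improvement).** *There is a polynomial family $F_\ell$ of degree 12 and size $\operatorname{poly}(R)$ with $\|F_\ell-U_\eta G_{\ell,S-1}\|_1\le R^C\eta^{62}$.*

*Proof.* We perform the same operations for every $\ell$ and omit this subscript. Write $G=G_{\ell,S-1}=\mathcal N(\mu,\Sigma)$ and $N=\eta^{-2}$. Put
$$H_j=\mathcal N(j\mu/N,\ j\Sigma/N),\qquad0\le j\le N .$$
Then $H_0$ is the point mass at zero, $H_N=G$, and $H_i*H_j=H_{i+j}$.

*Approximating each $H_j$.* For $z=j/N$, define
$$a_j^{\pm}=\tfrac12\big(z\pm\sqrt{2z-z^2}\big).$$
These two numbers have sum $z$ and sum of squares $z$. So $H_j$ is the law of $a_j^+X+a_j^-X'$ for independent $X,X'\sim G$.

Let $D_a$ be the pushforward under $x\mapsto ax$, which does not increase $\|\cdot\|_1$. Define $\tilde H_0=H_0$ and, for $j\ge1$,
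$$\tilde H_j=D_{a_j^+}\tilde G*D_{a_j^-}\tilde G .$$
These are polynomial families of degree two. By Lemma 3,
$$e:=\max_j\|\tilde H_j-H_j\|_1\le3\sqrt{2R}\,\eta^{14}\le1 .$$

*Multiplying the errors.* The defects $d_i=\tilde H_{i-1}*H_1-\tilde H_i$ satisfy $\|d_i\|_1\le2e$. Telescoping gives
$$H_j=\tilde H_j+\sum_{i=1}^jd_i*H_{j-i}.$$
Define $V_j^{(1)}=\tilde H_j$ and
$$V_j^{(r+1)}=\tilde H_j+\sum_{i=1}^jd_i*V_{j-i}^{(r)}.$$
Subtracting the last two displays shows that each iteration multiplies the largest error by at most $2Ne$. Therefore
$$\|V_N^{(5)}-G\|_1\le(2Ne)^4e\le R^C\eta^{62}. \tag{9}$$

Expanding the recursion writes $V_N^{(5)}$ as a sum of at most $(3N)^4$ terms $\pm E*H_i$. In each term, $0\le i\le4$ and $E$ is a convolution of at most five of the $\tilde H_j$. So $E$ is a polynomial family of degree ten and size $\operatorname{poly}(R)$, and $\|E\|_1\le32$.

*Replacing the exact factors.* The factors $H_i$ are not yet polynomial families, but they are concentrated near zero. Let $\varphi_\eta$ be the density of $\mathcal N(0,(1-e^{-2\eta})I)$, and let $\chi=e^{-\eta}(a_i^+X+a_i^-X')$. Then
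$$U_\eta(E*H_i)=D_{e^{-\eta}}E*\mathbb E\,\varphi_\eta(\cdot-\chi).$$
Since $|a_i^\pm|\le\sqrt{i/N}\le2\eta$, we have $\mathbb E\|\chi\|^k\le R^C\eta^k$. The $k$-th derivative of $\varphi_\eta$ in a unit direction has $L^1$ norm at most $C\eta^{-k/2}$. Taylor's formula in $L^1$ gives
$$\Big\|\mathbb E\,\varphi_\eta(\cdot-\chi)-\sum_{|\alpha|<k}\frac{\mathbb E(-\chi)^\alpha}{\alpha!}\,\partial^\alpha\varphi_\eta\Big\|_1\le R^C\eta^{70}. \tag{10}$$

The moments of $G$ of order below $k$ are affine functions of the monomial block of $m_\ell$. Hence each $\mathbb E\chi^\alpha$ in (10) is a quadratic polynomial in $m_\ell$, with coefficients bounded by $R^C$. So the sum in (10) is a polynomial family of degree two and size $\operatorname{poly}(R)$.

Substitute this sum in every term of $U_\eta V_N^{(5)}$, and call the result $F_\ell$. It has degree $10+2$ and size $\operatorname{poly}(R)$. The substitutions cost at most $32(3N)^4R^C\eta^{70}\le R^C\eta^{62}$ in total. Combining this with (9) proves the lemma. ∎

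**Lemma 5.** *For every $s\le S$ and $|\alpha|\le2k$, there is a polynomial family $F_{\ell,s}^\alpha$ of degree 12 and size at most $B=\operatorname{poly}(R)$ with*
$$\|F_{\ell,s}^\alpha-J_{\ell,s}^\alpha\|_1\le R^C\eta^{62}.$$
*Its coefficients $f_\beta$ are smooth functions.*

*Proof.* Lemma 4 approximates $G_\ell^t$ at time $t_S+2\eta$. For $j\ge1$, the number $\tau_j=t_s+3j\eta-(t_S+2\eta)$ is at least $\eta$. Define
$$F_{\ell,s}^\alpha=\eta^{|\alpha|/2}\,\partial^\alpha\sum_{j=1}^k(-1)^{j+1}\binom kjU_{\tau_j}F_\ell .$$
By Lemma 1(ii), this family has the stated size, and replacing each $U_{\tau_j}F_\ell$ by $G_\ell^{t_s+3j\eta}$ changes it by at most $R^C\eta^{62}$. What remains differs from $J_{\ell,s}^\alpha$ by a $k$-th finite difference in time. By Lemma 1(i), that difference has norm at most
$$(3\eta)^k\sup_{t\ge0}\|\partial_t^k\partial^\alpha G_\ell^t\|_1\le R^C\eta^k .\qquad∎$$

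We now show that every approximate solution of (5) is close to the true one. In Lemmas 6 and 7, functions with subscript $s$ are evaluated at $x_s$. Define the *amplification* of a path by
$$\mathcal A=\sum_\ell\ \sum_{0\le s\le h\le S}\frac{b_{\ell,h}}{b_{\ell,s}}\ \ge1 .$$

**Lemma 6 (Stability).** *If $x_S\sim\rho_S$, then $\mathbb E\mathcal A\le L(T+1)^2$. Furthermore, fix a typical path, a cluster $\ell$, a horizon $h$ and a number $\delta\ge\eta^{70}$. If $Y$ satisfies each equation of index $s$ up to horizon $h$ with error at most $\delta\rho_s$, then*
$$|Y_h^0-G_{\ell,h}|\le R^C\delta\mathcal A\,\rho_h .$$

*Proof.* For $s\le h$, the label, $x_h$ and $x_s$ form a Markov chain in this order. Since $w_\ell b_{\ell,h}$ is a posterior probability, $\mathbb E[b_{\ell,h}\mid x_s]=b_{\ell,s}$. Every term of $\mathcal A$ therefore has mean one.

For the second claim, put $X_s^\alpha=Y_s^\alpha-J_{\ell,s}^\alpha$. By Lemma 1(iii) and $G_{\ell,s}\le R\rho_s$, these numbers satisfy the homogeneous version of (5) with errors at most $R^C\delta\rho_s$.

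Let $\nu_s=X_s^0/G_{\ell,s}$. The numbers $X_s^\alpha-\nu_sJ_{\ell,s}^\alpha$ vanish at $\alpha=0$. They satisfy (5b) with the same errors as $X$, because $J$ satisfies it exactly. Since $\|\Sigma_{\ell,s}^{-1}\|\le1$, induction on $|\alpha|\le2k$ gives
$$|X_s^\alpha-\nu_sJ_{\ell,s}^\alpha|\le R^C\delta\rho_s .$$
Substituting in (5c), we obtain
$$\Big|X_{s+1}^0-\nu_s\sum_\alpha\gamma_{s,\alpha}J_{\ell,s}^\alpha\Big|\le R^C\delta\rho_s .$$
By Lemma 1(iii), the sum equals $G_{\ell,s+1}$ up to a relative error $R^C\eta^{70}\le1/T$. Also $\rho_s\le2\rho_{s+1}$. Dividing by $G_{\ell,s+1}$, and using (5a) for the initial value, gives
$$|\nu_{s+1}|\le\Big(1+\frac1T\Big)|\nu_s|+\frac{R^C\delta}{b_{\ell,s+1}},\qquad|\nu_0|\le\frac{R^C\delta}{b_{\ell,0}} .$$
Hence $|\nu_h|\le R^C\delta\sum_{s\le h}1/b_{\ell,s}$. Multiply by $G_{\ell,h}=b_{\ell,h}\rho_h$. ∎

**Lemma 7 (One stage).** *Suppose $v_{S-1}$ is accurate at level $S-1$ and $\|\hat A-OA\|\le\zeta$ for an orthogonal $O$. Then $v_S$ is accurate at level $S$. Moreover, for $x\sim\rho_S$, we have $|\hat\rho_S/\rho_S-1|\le1/R$ with probability at least $1-1/R$.*

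*Proof.* Draw $x_S\sim\rho_S$ and its path, so that $x_s\sim\rho_s$ for every $s$. By Lemma 5, $F_{\ell,s}^\alpha(x_s)=P_s^\alpha(m_\ell)$ for a polynomial $P_s^\alpha$ of degree at most 12. Its coefficients are the values $f_\beta(x_s)$. Put
$$\mathcal E=\sum_{s,\alpha,\ell}\frac{|P_s^\alpha(m_\ell)-J_{\ell,s}^\alpha|}{\rho_s},\qquad\mathcal B=\sum_{s,\alpha}\frac{\|P_s^\alpha\|}{\rho_s},$$
$$\mathcal W=\mathcal E+\eta^{70}+\sqrt\zeta\,(1+\mathcal B).$$
Take $B\ge 1$, and choose $C_1$ so that $\sqrt\zeta\le\eta^{62}/B$. For any integrable $f$, we have $\mathbb E\,|f(x_s)|/\rho_s=\|f\|_1$. Lemma 5 therefore gives
$$\mathbb E\mathcal W\le R^CT\eta^{62}. \tag{11}$$

*One horizon.* Fix a typical path and a horizon $h$. Suppose for now that
$$c_s/\rho_s\in[1/4,4]\quad\text{for all }s\le h. \tag{12}$$
Then consecutive scales differ by a factor of at most 32. There are at most $R^CT$ residual polynomials, and each satisfies $\|q\|\le R^C(1+\|p\|)$.

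Consider the candidate $p_s^\alpha=P_s^\alpha/c_s$. It has $\|p\|\le4\mathcal B$. By Lemma 1(iii), its residuals satisfy $|q(m_\ell)|\le R^C(\mathcal E+\eta^{70})$ for all $\ell$. Thus
$$\|\hat Aq\|\le\|Aq\|+\zeta\|q\|\le R^C\mathcal W,$$
and the minimum of (6) is at most $R^CT\mathcal W^2$.

For the minimizer, it follows that $\sqrt\zeta\|p\|$ and every $\|\hat Aq\|$ are at most $R^CT\mathcal W$. Its residuals therefore satisfy
$$|q(m_\ell)|\le\sqrt R\,\big(\|\hat Aq\|+\zeta\|q\|\big)\le R^CT\mathcal W .$$
Apply Lemma 6 to $Y_s^\alpha=c_sp_s^\alpha(m_\ell)$ for each $\ell$. Since $\rho_hy_h=(\sqrt{w_\ell}\,G_{\ell,h})_\ell$, we get
$$\|c_hAp_h^0-\rho_hy_h\|\le R^CT\mathcal W\mathcal A\,\rho_h .$$
Now replace $OA$ by $\hat A$, and use $\|A1\|=1$ and $\langle A1,y_h\rangle=1$. This gives
$$\Big\|\frac{u_h}{\rho_h}-Oy_h\Big\|\le\Xi,\qquad\Big|\frac{c_{h+1}}{\rho_h}-1\Big|\le\Xi,\qquad\Xi:=R^CT\mathcal W\mathcal A . \tag{13}$$
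The quantity $\Xi$ does not depend on $h$.

*All horizons.* Suppose the path is typical and $\Xi\le1/2$. Condition (12) holds for $h=0$ by Lemma 1(i). If it holds for $h$, then (13) and $\rho_{h+1}/\rho_h\in[1/2,2]$ give it for $h+1$. So (13) holds at $h=S$.

Projection onto a ball that contains $Oy_S$ cannot increase the distance to $Oy_S$. Hence $\|v_S-Oy_S\|\le4\sqrt R\,\Xi$. In all cases this distance is at most $2\sqrt R$. So on every typical path,
$$\|v_S-Oy_S\|^2\le16R\sqrt\Xi .$$

*Averaging.* By Cauchy–Schwarz, (11) and Lemma 6,
$$\mathbb E\sqrt\Xi\le R^C\sqrt{T\cdot\mathbb E\mathcal W\cdot\mathbb E\mathcal A}\le R^CT^2\eta^{31}\le R^C\eta^{29}.$$
Atypical paths contribute at most $4R\eta^{70}$ to the mean squared error. Therefore
$$\mathbb E\|v_S-Oy_S\|^2\le R^C\eta^{29}\le\eta^{28}.$$
The last step holds for large $C_0$, because $C$ does not depend on $C_0$. Finally, by (13) and Markov's inequality, the density estimate fails with probability at most $\eta^{70}+\sqrt R\,\mathbb E\sqrt\Xi\le1/R$. ∎

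**Proof of Theorem 1.** Lemma 1(i) and Pinsker's inequality give $\|G_{\ell,0}-\varphi\|_1\le R^Ce^{-R/2}$. Write $\sqrt w$ for the unit vector $(\sqrt{w_\ell})_\ell$. Then
$$\mathbb E\|y_0-\sqrt w\|^2\le2\sqrt R\sum_\ell\|G_{\ell,0}-\rho_0\|_1\le\eta^{28}.$$
So the constant map $v_0$ is accurate at level $0$.

At stage $S$, condition on the earlier stages, which are independent of group $S$. The features (2) satisfy the hypotheses of Lemma 2. Apply that lemma with $\xi=\min\{\zeta,1/(2RT)\}$, and then apply Lemma 7. By a union bound, all stages succeed with probability at least $1-1/(2R)$.

At $S=T$, Lemma 7 gives the density bound. Since $K(x,x')=\langle Oy_T(x),Oy_T(x')\rangle$, the expected affinity error is at most $2\sqrt R\,\eta^{14}\le1/R$.

The number of stages, the group sizes, the number of features and the size of (6) are all $R^{O(1)}$. Each evaluation of $v_S$ solves at most $T+1$ instances of (6). The total cost is therefore $R^{O(1)}$. ∎

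**Proof of Theorem 2.** Suppose that $v_T$ is accurate. We first show that the vectors $r_\ell$ of Section IV-E are well conditioned.

Fix a unit vector $a$. Put $a'=(a_\ell/\sqrt{w_\ell})_\ell$ and $b=\sum_\ell a_\ell b_{\ell,T}=\langle a',y_T\rangle$. Then $\|a'\|\le\sqrt R$, and $\|b\|_{L^2(\rho)}\ge\Delta$. Also $\sum_\ell a_\ell r_\ell=\mathbb E_\rho[b\,v_T]$. Hence
$$\Big\langle Oa',\sum_\ell a_\ell r_\ell\Big\rangle\ge\|b\|_{L^2(\rho)}\big(\|b\|_{L^2(\rho)}-\sqrt R\,\eta^{14}\big)\ge\frac{\Delta^2}2 .$$
So the matrix with columns $r_\ell$ has smallest singular value at least $\Delta^2/(2\sqrt R)$. In particular, $M\succeq R^{-C}I$ and $\|r_\ell-r_j\|\ge R^{-C}$ for $\ell\ne j$.

With probability at least $1-1/(4R)$, we have $\|g\|\le R$ and the numbers $\langle g,r_\ell\rangle$ are pairwise $R^{-C}$ apart. Apply Lemma 2 to the last group, with $\xi\le1/(4R)$ a sufficiently small inverse polynomial in $R$.

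The matrix $M^{-1/2}$ and the matrices $M_f$ are then estimated within $R^C\xi$. By the eigenvalue gaps and the Davis–Kahan theorem, so are the $o_\ell$, up to sign and order. By (7), so are all weights, means and covariances. Since $\Sigma_\ell\succeq I$, Pinsker's inequality gives (8) for small enough $\xi$. The total failure probability is at most $1/R$.

Finally, let $\ell^*$ maximize $w_\ell G_\ell(x)$, and let $\hat\ell$ maximize $\hat w_\ell\hat G_\ell(x)$. Then
$$w_{\ell^*}G_{\ell^*}(x)-w_{\hat\ell}G_{\hat\ell}(x)\le\sum_\ell|\hat w_\ell\hat G_\ell(x)-w_\ell G_\ell(x)|.$$
The integral of the left side is the excess over the Bayes error, so (8) bounds it by $1/R$. ∎

**Proof of Corollary 1.** We have $\Pr_{G_\ell}[G_j\ge G_\ell]\le\int\sqrt{G_\ell G_j}$. So the maximum-likelihood classifier labels each cluster correctly with probability at least $3/4$, and Example 3 gives $\Delta\ge1/2$.

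For centered Gaussians,
$$\int\sqrt{G_\ell G_j}=\frac{(\det\Sigma_\ell\det\Sigma_j)^{1/4}}{\det\big((\Sigma_\ell+\Sigma_j)/2\big)^{1/2}} .$$
Put $c=1/(4\sigma^2+4\sigma^4)$. Decomposing into the planes spanned by pairs of principal vectors shows that this ratio equals $\prod_i(1+c\sin^2\phi_i)^{-1/2}$. By concavity of the logarithm, it is at most $(1+c)^{-(d-\operatorname{aff}^2)/2}$. The stated condition makes this at most $1/(4L)$. ∎

## VI. Conclusion

Statistical heterogeneity changes the complexity of clustering high-dimensional Gaussian data. With 28 unlabeled points per device and one round of communication, general Gaussian mixtures can be learned in polynomial time without separation. Noisy subspaces can be clustered at the Bayes error whenever the clusters are distinguishable.

The bounds remain polynomial in the signal-to-noise ratio and in the inverse of the smallest weight, and we do not know whether these dependences can be removed. We also leave open whether 28 can be reduced to two, and whether a one-shot scheme can achieve the same guarantees under a formal privacy constraint.
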